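# When Groupwise Faithfulness Implies Faithfulness: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian network structure can describe the conditional independencies between groups of variables exactly even when no structure does so for the individual variables. Parviainen and Kaski determined for which group DAGs this can happen, leaving one case open. We give a shorter proof of their result that also settles the open case. Their two graph constructions are replaced by one step, in which a binary variable is split into two random bits whose exclusive or equals it. It follows that groupwise faithfulness implies faithfulness if and only if every group is a single variable or a pair without neighbors.

## 1 Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG) that encodes conditional independencies. Guarantees for structure learning usually rest on faithfulness, which says that the graph encodes all the independencies of the distribution and no others. When the variables come in known groups, one can ask the same of a DAG whose nodes are the groups. Parviainen and Kaski [3] introduced this assumption under the name groupwise faithfulness.

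Their main result on this assumption has two halves [3, Theorems 3 and 4]. Groupwise faithfulness implies faithfulness if all groups are singletons or pairs without neighbors. The implication fails if some group has at least three variables, or if two pairs are adjacent. They left open the case in which a pair has neighbors but all of them are singletons.

We prove both halves and settle the open case (Section 3.1). The simplification is in the second half. We start from one binary variable per group and store one of these variables as two random bits. The group as a whole still determines the variable, so nothing changes between the groups. Neither bit alone reveals anything about the variable, and no DAG can express this. The argument constructs no graph and is the same for all group sizes. We close with two short notes on the causal results of [3] (Section 3.2), which the main proof does not use.

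### 1.1 Related Work

The only earlier proof that we know is the original one [3, Appendix A], which goes through four lemmas. For the second half, it copies the group DAG onto one representative per group and then attaches an exclusive or (XOR) node and a second parent of that node. This takes two spare variables. One construction is needed when they lie in the same group and another when they lie in adjacent groups, and neither applies when there is only one spare variable. We keep two ideas from that proof: starting from a faithful distribution, and using XOR. Our proof of the first half is a condensed form of theirs.

Ninad et al. [2] remark that deterministic or XOR-type relations inside a group can destroy faithfulness for the variables while preserving it for the groups. They illustrate this with a deterministic example on one pair and one singleton. Wahl et al. [7] study the opposite question of when faithfulness passes from variables to groups.

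Our tools are classical. Splitting a bit with a fair coin is the one-time pad [6], also known as two-out-of-two secret sharing. The obstruction to faithfulness is the composition property of d-separation [4, 5], for which XOR is the standard counterexample.

## 2 Preliminaries

### 2.1 Conditional Independencies

For disjoint sets of variables $A$, $B$, and $S$, we write $A \perp B \mid S$ if $A$ and $B$ are conditionally independent given $S$. We omit $S$ when it is empty. For discrete variables, this means that

$$P(A,B,S)\,P(S) = P(A,S)\,P(B,S) \tag{1}$$

for all values of the variables. We denote XOR, or addition modulo 2, by $\oplus$.

### 2.2 Bayesian Networks

Consider a path in a DAG, whose arcs may point either way. An interior node is *head-to-head* if both of its arcs on the path point to it. The path is *open* given $S$ if each head-to-head node is in $S$ or has a descendant in $S$, and no other node of the path is in $S$. Sets $A$ and $B$ are *d-separated* by $S$ if no open path joins them.

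A distribution is *faithful* to a DAG if, for all disjoint $A$, $B$, and $S$, we have $A\perp B\mid S$ exactly when $S$ d-separates $A$ and $B$. A path from $z$ to $\{u,v\}$ ends in $u$ or in $v$. Hence a distribution that is faithful to some DAG satisfies *composition*:

$$z\perp u \ \text{ and } \ z\perp v \quad\Longrightarrow\quad z\perp\{u,v\}. \tag{2}$$

We use one standard fact about ordinary Bayesian networks. Both constructions in [3] also rely on it when they choose faithful parameters.

**Lemma 1** (Meek [1]). *For every DAG there is a strictly positive distribution on binary variables that is faithful to it.*

Indeed, Theorem 7 of [1] states that for a fixed DAG and fixed finite state spaces, the parameters that give unfaithful distributions have Lebesgue measure zero.

## 3 Groupwise Independencies

We first determine when groupwise faithfulness implies faithfulness, and then comment on causality.

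### 3.1 Groupwise Faithfulness

A *grouping* $W=\{W_1,\dots,W_k\}$ is a partition of a finite set $N$ of variables into nonempty groups. A *group DAG* has node set $W$, and a *variable DAG* has node set $N$.

**Definition 2** (Groupwise faithfulness [3]). A distribution $p$ on $N$ is *groupwise faithful* to a group DAG $H$ if it is faithful to $H$ when each group is regarded as one vector-valued variable.

The hypotheses of the next two theorems are negations of each other, so together the theorems cover every group DAG.

**Theorem 3.** *Let $H$ be a group DAG in which every group is a singleton or a pair without neighbors. Then every distribution $p$ that is groupwise faithful to $H$ is faithful to some variable DAG.*

*Proof.* Divide $N$ into blocks: each pair is a block, and the singletons together form one more. No arc of $H$ joins two blocks. Thus each block is independent of the union of the others, and $p$ is the product of its marginals on the blocks.

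Let $G$ consist of the arcs of $H$ between singletons and one arc inside each pair whose two variables are dependent. On each block, the marginal of $p$ is faithful to the restriction of $G$. Since $p$ is a product, $A\perp B\mid S$ holds if and only if it holds after intersecting $A$, $B$, and $S$ with each block. The same is true of d-separation in $G$, since no path leaves a block. Hence $p$ is faithful to $G$. ∎

**Theorem 4.** *Let $H$ be a group DAG in which some group has at least three variables, or has two variables and a neighbor. Then there is a distribution on binary variables that is groupwise faithful to $H$ but is not faithful to any variable DAG.*

*Proof.* Call this group $W_1$. Choose three distinct variables $u,v\in W_1$ and $z\in W_l$, where $W_l$ is $W_1$ or a neighbor of $W_1$. By Lemma 1, there are nonconstant binary variables $x_1,\dots,x_k$ whose distribution is faithful to $H$, with $x_i$ at node $W_i$. Let $r$ be a fair coin independent of them. Define $p$ by

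$$u=r,\qquad v=x_1\oplus r,\qquad w=x_i\ \text{ for all } i \text{ and all } w\in W_i\setminus\{u,v\}.$$

*The distribution $p$ is groupwise faithful to $H$.* The group $W_1$ is a one-to-one function of $(x_1,r)$, and each other group $W_i$ is a one-to-one function of $x_i$. So equation (1) for unions of groups is equation (1) for the corresponding $x_i$, with a factor $1/2$ in each probability that involves $W_1$. These factors cancel, because $W_1$ occurs equally often on the two sides. Thus the groups have exactly the conditional independencies of the $x_i$, which are those of $H$.

*The distribution $p$ is not faithful to any variable DAG.* Given $x_1,\dots,x_k$, each of $u$ and $v$ is a fair coin. As $z=x_l$, this gives $z\perp u$ and $z\perp v$. If $p$ were faithful to a DAG, then (2) would make $x_l$ independent of $u\oplus v=x_1$. But $x_1$ is not independent of itself, being nonconstant, nor of a neighbor, by faithfulness to $H$. ∎

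Theorem 3 is Theorem 3 of [3]. Theorem 4 contains Theorem 4 of [3] and, since the neighbor may have any size, also the case left open there.

### 3.2 Causal Interpretation

Suppose that the distribution is faithful to a causal variable DAG. Following [3], a group is a *cause* of another if two interventions on the first can give different distributions of the second. It is a *strong cause* if, in addition, the second group is not a cause of the first.

The next theorem shows that a directed path in a group DAG does not establish strong causation. Both the statement and the construction are from [3, Theorem 8]. We include a short verification for completeness and claim no new idea in it.

**Theorem 5** ([3]). *Let all groups have at least two variables, and let $W_i$ be an ancestor of $W_j$ in $H$. Then there is a distribution, faithful to a causal variable DAG and groupwise faithful to $H$, in which $W_j$ is a cause of $W_i$. In particular, $W_i$ is not a strong cause of $W_j$.*

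*Proof.* Choose distinct $a_m,b_m$ in each group $W_m$. Let $G$ consist of a copy of $H$ on the $a_m$ and a reversed copy, on the $b_m$, of one directed path from $W_i$ to $W_j$. All other variables are isolated.

Neither a path among the $b_m$ nor its twin among the $a_m$ has a head-to-head node. Given a union of groups, one of them is therefore open exactly when the other is. Hence $G$ and $H$ have the same d-separations between groups. Take a distribution faithful to $G$ (Lemma 1). The variable $b_j$ has no parents and is the only member of $W_j$ in its component. Thus $P(b_i\mid do(W_j))=P(b_i\mid b_j)$, which varies with $b_j$ by faithfulness. ∎

Theorem 7 of [3] asserts that v-structures do establish ordinary causation. This fails as stated. Take the groups $\{a\}$, $\{b\}$, $\{c\}$, and $L=\{s,t\}$, and a distribution faithful to the causal DAG with arcs

$$s\to a,\quad s\to c,\quad b\to c,\quad a\to t,\quad b\to t,\quad c\to t.$$

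The variables $a$ and $c$ are joined by the open path $a\to t\leftarrow c$ when we condition on $L$, and by $a\leftarrow s\to c$ when we do not. The variables $a$ and $b$ are marginally independent. They are joined by $a\to t\leftarrow b$ whenever we condition on $L$, and by $a\leftarrow s\to c\leftarrow b$ when we condition on $c$ alone. Every other pair of groups is joined by an arc.

So $a\perp b$ is the only independence between groups. The distribution is therefore groupwise faithful to the group DAG that has the v-structure $\{a\}\to\{c\}\leftarrow\{b\}$ and arcs from these three groups to $L$. Yet $a$ is not a cause of $c$, since its only descendant is $t$.

## 4 Discussion

We have shown that groupwise faithfulness implies faithfulness exactly when every group is a singleton or a pair without neighbors. Independencies between groups survive when a group is given private noise and is then recoded one-to-one, whereas composition for the individual variables does not.

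The deterministic copies in the proof of Theorem 4 are only a convenience. Keep $u$, $v$, and one exact copy of $x_i$ in each group other than $W_1$, and flip every remaining copy independently with probability $1/3$. The resulting distribution is strictly positive. The new noise factors cancel in (1) as before, and a flip only multiplies the nonzero covariance of $z$ and $x_1$ by $1/3$. Hence the characterization is the same for strictly positive distributions.
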